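\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{thm}{Theorem}

\title{Short proofs of O'Hara's perturbation theorems for rank-one
  symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Recovering a symmetric rank-one tensor from a noisy copy is a basic
  step in source separation. O'Hara bounded the error in the principal
  eigenpair of the noisy tensor, and proved five further theorems on
  its generalized Rayleigh quotient and on the shifted power method
  (SS-HOPM). We give short proofs based on one matrix inequality, which
  restates the definition of the noise level. The main theorem becomes
  a single chain of three inequalities, a condensed form of the known
  variational argument. One more line gives an angle bound that is
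  linear in the noise. For SS-HOPM we use different arguments, which
  need neither canonical angles nor convexity. For an even number of
  modes they remove the angle from the stability threshold and lower
  the shift that guarantees convergence.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{SHORT PROOFS FOR PERTURBED RANK-ONE TENSORS}

\section{Introduction}

In Independent Components Analysis, sources can be extracted one at a
time by fitting a symmetric rank-one tensor to a tensor of estimated
cumulants. The same fitting problem occurs in polynomial optimization,
since the best fit comes from maximizing the magnitude of a homogeneous
polynomial on the unit sphere \cite{KR}. Estimated tensors contain
noise, so one needs to know how far noise can move the fit, and how it
affects the Shifted Symmetric Higher Order Power Method (SS-HOPM) of
Kolda and Mayo \cite{KM}.

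O'Hara \cite{OHara} proved six theorems on these questions. We regard
the first, which bounds the error in the principal eigenvalue and
eigenvector, as the main one. Its proof uses three lemmas and compares
the values of the polynomial at the true and the fitted vector. Mu, Hsu,
and Goldfarb \cite[Lemma 2.3]{MHG} use the same comparison for
orthogonally decomposable tensors, and Montanari and Richard \cite{MR}
give a related bound for Gaussian noise. Angle bounds that are linear
in the noise are proved by longer arguments, for the wider class of
orthogonally decomposable tensors, in \cite[Theorem 2.2]{MHG} and
\cite{AY}.

How little is needed to prove O'Hara's theorems? In
Section~\ref{sec:structure} we obtain all the conclusions of the main
theorem from one displayed line. The comparison in that line is
O'Hara's, so the gain there is in length and prerequisites, and we claim
no new idea. In Section~\ref{sec:sshopm} we treat the three theorems on
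SS-HOPM, where the arguments do change and two of the conclusions
improve. Our theorems are numbered as in the arXiv version of
\cite{OHara}, and we point out where a statement there needs a small
repair. Beyond calculus, linear algebra, and Markov's inequality, we
assume only the {\L}ojasiewicz inequality, and only for the last
assertion of Theorem~\ref{thm:ascent}.

\section{Background and notation}

Let $m,n\geq 2$. Tensors are real and symmetric, with $m$ modes and
dimension $n$. We write $\|\cdot\|$ for the Euclidean norm and for the
induced matrix norm, which for a symmetric matrix is the spectral
radius. The tensor $a^{\otimes m}$ has entries $a_{i_1}\cdots a_{i_m}$,
and
\begin{equation}
  (\A x^{m-r})_{i_1\dots i_r}=\sum_{i_{r+1},\dots,i_m}
  \A_{i_1\dots i_m}\,x_{i_{r+1}}\cdots x_{i_m}\;.
  \label{eq:product}
\end{equation}
The polynomial $f(x)=\A x^m$ has gradient $m\A x^{m-1}$ and Hessian
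$m(m-1)\A x^{m-2}$. Its restriction to the unit sphere is the {\em
  generalized Rayleigh quotient}.

An {\em eigenpair} $(x,\mu)$ satisfies $\A x^{m-1}=\mu x$ and $\|x\|=1$,
so that $\mu=f(x)$. It is {\em principal} if $|\mu|$ is as large as
possible. A maximizer of $|f|$ on the sphere is an extremum of $f$
there, hence an eigenvector by the Lagrange multiplier rule. Every
principal eigenpair $(x_p,\lambda_p)$ therefore satisfies
\begin{equation}
  |\lambda_p|=|f(x_p)|=\max_{\|x\|=1}|f(x)|\;.
  \label{eq:max}
\end{equation}

As in \cite{OHara}, SS-HOPM with a shift $\alpha$ of either sign is the
iteration
\[
  x_{k+1}=\frac{\A x_k^{m-1}+\alpha x_k}{\|\A x_k^{m-1}+\alpha x_k\|}\;.
\]
Given an eigenpair $(x,\mu)$, put $q(y)=(m-1)\,y^T(\A x^{m-2})y$. The
pair is {\em negative stable} if $q(y)<\mu$ for all unit $y\perp x$
\cite[Definition 3.4]{KM}. The vector $x$ is a {\em stable fixed point}
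if
\begin{equation}
  |q(y)+\alpha|<\mu+\alpha\qquad\mbox{for all unit } y\perp x\;.
  \label{eq:stable}
\end{equation}
This condition gives $\mu+\alpha>0$, so that $x$ is fixed. It also says
that the derivative of the iteration on $x^\perp$, namely
$((m-1)\A x^{m-2}+\alpha I)/(\mu+\alpha)$, has norm less than one.

\section{Structure of a perturbed rank-one tensor}
\label{sec:structure}

From now on
\[
  \A=\lambda\,a^{\otimes m}+\E\;,\qquad \|a\|=1\;,\quad\lambda\neq0\;,
\]
and the size of the noise is measured by
\[
  \eta=\max_{\|x\|=1}\|\E x^{m-2}\|\;,\qquad \beta=(m-1)\eta\;.
\]
Thus $\beta$ is the quantity $\beta(\E)$ of \cite{KM,OHara}. For the
tensor $a^{\otimes m}$ the sum (\ref{eq:product}) factors, so the
definition of $\eta$ gives, for unit $x$,
\begin{equation}
  \|\A x^{m-2}-\lambda(a^Tx)^{m-2}aa^T\|\leq\eta\;.
  \label{eq:matrix}
\end{equation}
Multiplying the matrix by $x$ on both sides, we get
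\begin{equation}
  |f(x)-\lambda(a^Tx)^m|\leq\eta\;.
  \label{eq:scalar}
\end{equation}
Here is the main theorem.

\begin{thm}
  Let $(x_p,\lambda_p)$ be any principal eigenpair of $\A$, and let
  $\theta$ be the angle between $x_p$ and $a$. Then
  \[
    |\lambda|-\eta\leq|\lambda_p|\leq|\lambda|+\eta
    \qquad\mbox{and}\qquad
    |\cos\theta|^m\geq1-\frac{2\eta}{|\lambda|}\;.
  \]
  \label{thm:main}
\end{thm}

\begin{proof}
  By (\ref{eq:max}), and (\ref{eq:scalar}) at $a$ and at $x_p$,
  \begin{equation}
    |\lambda|-\eta\;\leq\;|f(a)|\;\leq\;|\lambda_p|\;\leq\;
    |\lambda|\,|\cos\theta|^m+\eta\;.
    \label{eq:chain}
  \end{equation}
  This contains the first claim, and its two ends give the second.
\end{proof}

No assumption was made on the parity of $m$, the sign of $\lambda$, or
the size of the noise. All three inequalities in (\ref{eq:chain}) can be
equalities at once. For even $m$, take $\E x^m=-\frac{\lambda}{2}\|x\|^m$.
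On the sphere
\[
  \E x^{m-2}=-\frac{\lambda}{2}\cdot\frac{I+(m-2)xx^T}{m-1}\;,\qquad
  f(x)=\lambda\Bigl((a^Tx)^m-\frac12\Bigr)\;,
\]
so $\eta=|\lambda|/2$ and every unit $x\perp a$ is a principal
eigenvector. The constant $2$ in the theorem therefore cannot be
reduced in general.

For small noise a better angle bound is just as cheap. Applying the
matrix in (\ref{eq:matrix}) to $x=x_p$ shows that $\lambda_px_p$ is
within $\eta$ of a multiple of $a$, that is,
$|\lambda_p|\sin\theta\leq\eta$. Hence
\begin{equation}
  \sin\theta\leq\frac{\eta}{|\lambda|-\eta}
  \qquad\mbox{if }\eta<|\lambda|\;.
  \label{eq:sine}
\end{equation}
This is the residual argument of Davis and Kahan \cite{DK}. By a theorem
of Banach \cite{Banach}, $\eta$ is the spectral norm of $\E$ used in
\cite{AY,MHG}. So in the symmetric rank-one case (\ref{eq:sine}) has the
linear rate of \cite{MHG} and the leading constant $1$ found in
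\cite{AY}.

Inequality (\ref{eq:scalar}) also applies to vectors that are not
eigenvectors.

\begin{thm}
  If $\|x\|=1$, $\epsilon>0$, and $|f(x)|\geq|\lambda|\epsilon^m+\eta$,
  then $|a^Tx|\geq\epsilon$.
  \label{thm:large}
\end{thm}

\begin{proof}
  By (\ref{eq:scalar}),
  $|\lambda|\,|a^Tx|^m\geq|f(x)|-\eta\geq|\lambda|\epsilon^m$.
\end{proof}

In high dimensions few vectors meet this hypothesis.

\begin{thm}
  If $x$ is uniformly distributed on the unit sphere and $\epsilon>0$,
  then
  \[
    \Pr\bigl(|f(x)|\geq|\lambda|\epsilon^m+\eta\bigr)\leq
    \Pr\bigl(|a^Tx|\geq\epsilon\bigr)\leq\frac{1}{n\epsilon^2}\;.
  \]
  \label{thm:rare}
\end{thm}

\begin{proof}
  The first inequality is Theorem~\ref{thm:large}. In an orthonormal
  basis containing $a$, the $n$ squared coordinates of $x$ are
  identically distributed and sum to $1$. So $(a^Tx)^2$ has mean $1/n$,
  and Markov's inequality gives the second.
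\end{proof}

These two proofs follow \cite{OHara}, where the factor $|\lambda|$ in
front of $\epsilon^m$ is omitted. Our statements imply those versions
when $|\lambda|\leq1$. In general the factor is needed, as one sees by
taking $\E=0$, $\epsilon=1$, and $\lambda$ large.

\section{Application to SS-HOPM}
\label{sec:sshopm}

In this section $\lambda>0$, as in the corresponding part of
\cite{OHara}. We first ask which shifts make a negative stable
eigenvector attract the iteration.

\begin{thm}
  Let $(x,\mu)$ be a negative stable eigenpair, let $\theta$ be the
  angle between $x$ and $a$, and put
  \[
    \kappa=\beta+(m-1)\lambda\,\sin^2\theta\,\max\{0,-\cos^{m-2}\theta\}\;.
  \]
  If $\alpha>(\kappa-\mu)/2$, then $x$ is a stable fixed point of
  SS-HOPM.
  \label{thm:stable}
\end{thm}

\begin{proof}
  For unit $y\perp x$ we have $(a^Ty)^2\leq1-(a^Tx)^2=\sin^2\theta$, so
  (\ref{eq:matrix}) gives $q(y)\geq-\kappa$. Hence
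  $-\mu-2\alpha<q(y)<\mu$, and adding $\alpha$ gives (\ref{eq:stable}).
\end{proof}

O'Hara's theorem has the number
$\beta+(m-1)\lambda|\sin\theta\cos^{m-2}\theta|$ in place of $\kappa$.
That number is at least $\kappa$, so his theorem follows. The positivity
of $\mu+\alpha$, which his proof assumes, is here part of the
conclusion.

For even $m$ we have $\kappa=\beta$, and $\mu\geq-\eta$ by
(\ref{eq:scalar}). Every negative stable eigenvector, however far from
$a$, is then a stable fixed point once $\alpha>(\beta+\eta)/2=m\eta/2$.
In the experiment of \cite{OHara}, where $m=4$ and $\beta\leq0.03$, this
threshold is at most $0.02$. The sufficient threshold computed there for
spurious eigenvectors is $1.015$.

Without noise, a step of SS-HOPM merely rescales the components of a
vector along $a$ and orthogonal to $a$.

\begin{thm}
  Let $\E=0$, let $x_1$ be a unit vector, and put $\gamma=a^Tx_1$.
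  Suppose that $0<|\gamma|<1$, $\gamma^{m-2}>0$, and
  $\alpha>-\lambda\gamma^{m-2}/2$. Then the next iterate satisfies
  $|a^Tx_2|>|\gamma|$.
  \label{thm:noiseless}
\end{thm}

\begin{proof}
  By hypothesis, $\omega=\alpha+\lambda\gamma^{m-2}$ exceeds $|\alpha|$.
  Write $x_1=\gamma a+w$ with $0\neq w\perp a$. Then
  $\A x_1^{m-1}+\alpha x_1=\omega\gamma a+\alpha w$ is nonzero and has
  norm less than $\omega$. Dividing by this norm gives
  $|a^Tx_2|>|\gamma|$.
\end{proof}

The condition $0<|\gamma|<1$ is implicit in \cite{OHara}. No strict
improvement occurs when $|\gamma|$ is $0$ or $1$.

Finally we return to noisy tensors. For even $m$, the threshold of
Theorem~\ref{thm:stable} becomes a global one when the eigenvalue is
replaced by the starting value of $f$.

\begin{thm}
  Let $m$ be even, let $x_0$ be a unit vector, and let
  $\alpha>(\beta-f(x_0))/2$. Then SS-HOPM is well defined,
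  \begin{equation}
    f(x_{k+1})-f(x_k)\geq\sigma\|x_{k+1}-x_k\|^2\;,\qquad
    \sigma=\frac m2\bigl(f(x_0)+2\alpha-\beta\bigr)>0\;,
    \label{eq:ascent}
  \end{equation}
  and $x_k$ converges to an eigenvector. The hypothesis holds for every
  $x_0$ if $\alpha>m\eta/2$, and in particular if $\alpha>\beta$.
  \label{thm:ascent}
\end{thm}

\begin{proof}
  Since $m$ is even, (\ref{eq:scalar}) gives $f\geq-\eta\geq-\beta$ on
  the sphere, which proves the last sentence. By homogeneity
  (\ref{eq:matrix}) holds throughout the unit ball, so
  $\nabla^2f\succeq-m\beta I$ there.

  Suppose inductively that $x=x_k$ satisfies $f(x)\geq f(x_0)$. Then
  \[
    \nu:=\|\A x^{m-1}+\alpha x\|\geq f(x)+\alpha>
    \frac{f(x)+\beta}{2}\geq0\;.
  \]
  So $y=x_{k+1}$ is defined and $\A x^{m-1}=\nu y-\alpha x$. Unit
  vectors satisfy $y^T(y-x)=-x^T(y-x)=\frac12\|y-x\|^2$, and Taylor's
  theorem on the segment from $x$ to $y$ gives
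  \begin{align*}
    f(y)-f(x)&\geq m(\nu y-\alpha x)^T(y-x)-\frac{m\beta}{2}\|y-x\|^2\\
    &=\frac m2(\nu+\alpha-\beta)\|y-x\|^2\;\geq\;\sigma\|y-x\|^2\;.
  \end{align*}
  This proves (\ref{eq:ascent}) and completes the induction.

  As $f$ is bounded on the sphere, $\delta_k=\|x_{k+1}-x_k\|$ tends to
  zero. Let $g(x)=\A x^{m-1}-f(x)x$. This is the projection of
  $\A x^{m-1}$, and so of $\nu(y-x)$, onto $x^\perp$. Since $\nu$ is
  bounded, $\|g(x_k)\|=O(\delta_k)$. Thus any accumulation point $x_*$
  is an eigenvector, and $\xi_k=f(x_*)-f(x_k)$ decreases to zero.

  It remains to show that the whole sequence converges. If some $\xi_k$
  is zero, the sequence is eventually constant by (\ref{eq:ascent}), so
  assume all $\xi_k>0$. The {\L}ojasiewicz inequality \cite{Loj} states
  that if $h$ is real analytic near $z_*$, then for some
  $\tau\in(0,1)$ the quantity $|h(z)-h(z_*)|^{1-\tau}$ is at most a
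  constant times $\|\nabla h(z)\|$ near $z_*$. Apply it in an analytic
  chart of the sphere, on which $f$ has gradient $mg$. We obtain a
  neighborhood $U$ of $x_*$ and a constant $\zeta>0$ such that
  $\xi_k^{1-\tau}\leq\zeta\delta_k$ whenever $x_k\in U$. For such $k$,
  concavity of $t^\tau$ and (\ref{eq:ascent}) give
  \[
    \xi_k^\tau-\xi_{k+1}^\tau\geq
    \tau\,\frac{\xi_k-\xi_{k+1}}{\xi_k^{1-\tau}}\geq
    \frac{\tau\sigma}{\zeta}\,\delta_k\;.
  \]
  Choose $j$ so that $U$ contains every unit vector within
  $\zeta\xi_j^\tau/(\tau\sigma)$ of $x_j$. By induction and telescoping,
  all later iterates lie in $U$ and
  $\sum_{k\geq j}\delta_k\leq\zeta\xi_j^\tau/(\tau\sigma)$. Hence $x_k$
  converges, and its limit is $x_*$.
\end{proof}

The case $\alpha>\beta$ is O'Hara's theorem. The threshold $m\eta/2$
equals $\beta$ times $m/(2m-2)$, a factor that is $2/3$ for $m=4$ and
tends to $1/2$. The proof in \cite{OHara} is shorter on the page because
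it cites \cite{KR,KM} for both ascent and convergence. However,
\cite[Theorem 4.4]{KM} gives convergence of the vectors only when there
are finitely many real eigenvectors. The last paragraph of our proof
removes that restriction by the standard argument of Absil, Mahony, and
Andrews \cite{AMA}; Kileel and Pereira \cite{KP} used the
{\L}ojasiewicz inequality for SS-HOPM in the same way. The idea of
gaining ascent from the curvature of the sphere, which is the term $\nu$
above, appears for convex objectives in Journ\'ee, Nesterov,
Richt\'arik, and Sepulchre \cite{JNRS}.

\section{Conclusion}

The noise enters O'Hara's theorems only through (\ref{eq:matrix}).
Testing that inequality along $x$ gives the main theorem, in the form
(\ref{eq:chain}). Testing it orthogonally to $x$ gives the stability
threshold, and testing it along a step of SS-HOPM gives monotone ascent.
For even $m$ the last two lead to the same condition, $f+2\alpha>\beta$.
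These arguments do not determine which eigenvector SS-HOPM reaches from
a random start in the presence of noise.

\end{document}
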